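# Limits of Key-Independent Measurements for Covert Communication Over a Binary-Input Classical-Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal constant in the square-root law for covert communication over a classical-quantum channel is attained by a joint measurement that depends on a secret key. This paper asks what remains when the key is unlimited but the measurement must be chosen without it. We consider finite-dimensional binary-input channels whose two states at the intended receiver are positive definite and do not commute. If the eavesdropper can distinguish its own two states well enough, then no key-independent measurement, even on the entire output, gives a better constant than symbol-by-symbol detection. The resulting loss can be an arbitrarily large factor. We also find a threshold for fixed measurements on blocks of outputs. They come arbitrarily close to the optimal constant if the sandwiched Rényi divergence of order two is larger at the receiver than at the eavesdropper, and stay bounded away from it if it is smaller. Finally, any fraction below one of the optimal constant is recovered if the measurement may depend on a suitable number of key bits, which does not grow with the blocklength.

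## I. Introduction

In covert communication, a transmitter must deliver a message without an eavesdropper noticing that anything was sent. Over many channels, $n$ uses then carry on the order of $\sqrt n$ nats. Bash et al. [2] prove this for Gaussian channels. Wang et al. [3] and Bloch [4] find the constant in front of $\sqrt n$ for discrete memoryless channels.

Sheikholeslami et al. [5] show that the same order is achievable over classical-quantum channels, and Wang [1] proves the converse and finds the optimal constant $L$. In Wang's scheme a secret key selects the codebook, and the receiver applies a joint measurement built from that codebook. The receiver must therefore know the key before it measures. The extended version of [5] also treats a fixed symbol-by-symbol measurement, for which the constant is generally smaller.

Without a covertness constraint, the gap between these two receivers is closed by fixed *joint-detection receivers*, which measure $k$ outputs at a time and leave everything else to a classical decoder. Their rates approach the Holevo capacity as $k$ grows [6]; see Sasaki et al. [7] and Chung et al. [8]. It is natural to expect that Wang's achievability result can be improved in the same way, so that the key enters only the classical decoder.

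The present paper shows that, in general, it cannot. For binary inputs and noncommuting positive definite states at the receiver, we prove the following.

- Against a sufficiently strong eavesdropper, the optimal constant over *all* key-independent measurements is exactly the symbol-by-symbol constant (Theorem 1).
- A strict loss already occurs when the receiver's output is the eavesdropper's output with an arbitrarily small amount of erasure or depolarizing noise (Theorem 2).
- A key-dependent choice among finitely many measurements recovers any fraction below one of $L$ (Theorem 3). If the eavesdropper has $r$ copies of the receiver's state, any such fraction above the symbol-by-symbol one requires $e^{\Theta(r)}$ key bits for this choice (Corollary 1).
- Outside a case of equality, a comparison of two sandwiched Rényi divergences decides whether fixed joint-detection receivers approach $L$ (Theorem 4).

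To our knowledge, the only earlier converse that is smaller than $L$ because of a restriction on the measurement is the symbol-by-symbol one in [5].

Joint measurements do not increase the accessible information of independent inputs [7, Theorem 2], so any gain requires correlated inputs. Correlations also increase the eavesdropper's relative entropy, through a term that the converse in [1] discards. Our converses bound the gain and the cost by how well one input can be predicted from observations of the others. Three ideas are borrowed. Writing a pair of states as a classical channel followed by a state preparation is Matsumoto's reverse test [9]. Information about one input from the other outputs is the extrinsic information of coding theory [10]. Conditioning on additional observations in order to weaken correlations is used by Montanari [11].

Section II gives the model and the results. Section III proves the converses, Section IV proves achievability, and Section V lists what remains open. Two computations are placed in the Appendix.

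## II. Channel Model and Results

The input alphabet is $\{0,1\}$, and $0$ is the "off" symbol. Input $x$ produces the state $\sigma_x$ at the receiver and $\rho_x$ at the eavesdropper, both finite-dimensional. Throughout, we assume that

$$\sigma_0,\ \sigma_1,\ \rho_0>0,\qquad \sigma_1\ne\sigma_0,\qquad \rho_1\neq\rho_0. \tag{1}$$

The channel is memoryless, so a word $x$ produces tensor products, also written $\sigma_x$ and $\rho_x$. Their averages under a distribution $P$ on words are $\sigma(P)$ and $\rho(P)$. Logarithms are natural.

An unlimited secret key, independent of the uniform message, selects the encoder and the decoding positive-operator valued measure (POVM). Let $\rho^n$ be the eavesdropper's state averaged over key and message. For a fixed $\delta>0$ we require

$$D(\rho^n\|\rho_0^{\otimes n})\le\delta. \tag{2}$$

If $K_n(\delta,\epsilon)$ is the largest number of nats that can be sent under (2) with average error probability at most $\epsilon$, then

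$$L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}. \tag{3}$$

We define two further constants by the same formula, restricting only the receiver.

- For $L^{(J)}$, the scheme specifies, for each $n$, a list of $J$ POVMs on all $n$ outputs, with arbitrary finite outcome sets. The key selects one of them, and the message is estimated from its outcome and the whole key. Thus $L^{(1)}$ corresponds to an arbitrary key-independent measurement. These constants may depend on $\delta$.
- For $L_k$, one fixed POVM on $k$ outputs is applied to each of $\lfloor n/k\rfloor$ consecutive blocks, and the message is estimated from the outcomes and the key. We take the supremum over this POVM.

Clearly $L_1\le L_k\le L^{(1)}\le L^{(J)}\le L$.

For a state $\omega>0$, define the inner product $\langle A,A'\rangle_\omega=\mathsf{tr}[A\omega^{-1/2}A'\omega^{-1/2}]$ on Hermitian operators. For a state $A$, let

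$$c(A\|\omega)=\|A-\omega\|_\omega^2=\|A\|_\omega^2-1,$$

$$\eta(A\|\omega)=\int_0^\infty\mathsf{tr}\left[A(\omega+s)^{-1}A(\omega+s)^{-1}\right]ds-1.$$

The sandwiched Rényi divergence of order two is $\log(1+c(A\|\omega))$. It satisfies [14]

$$D(A\|\omega)\le\log(1+c(A\|\omega)). \tag{4}$$

We abbreviate $c_\sigma=c(\sigma_1\|\sigma_0)$, $c_\rho=c(\rho_1\|\rho_0)$, and $\eta=\eta(\rho_1\|\rho_0)$. Let $\rho_p=(1-p)\rho_0+p\rho_1$ and $d(p)=D(\rho_p\|\rho_0)$. The function $d$ is smooth near zero, with $d(0)=d'(0)=0$ and $d''(0)=\eta$ [1, Lemma 1].

The measured relative entropy $D_{\mathrm M}$ is the largest relative entropy between the outcome distributions of a POVM. Put

$$R=D(\sigma_1\|\sigma_0),\qquad R_\ell=\frac1\ell D_{\mathrm M}(\sigma_1^{\otimes\ell}\|\sigma_0^{\otimes\ell}).$$

The maximum defining $R_\ell$ is attained, and $R_1<R$ if and only if $\sigma_0$ and $\sigma_1$ do not commute [12, Theorem 2 and Proposition 5]. Also, $R_\ell\to R$ as $\ell\to\infty$ [13].

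We apply [1, Theorem 1] to the channel itself and to the channel with input alphabet $\{0,1\}^k$ induced by a POVM $\Lambda$. Its hypotheses hold by (1), since the states $\rho_x$, $x\in\{0,1\}^k$, are linearly independent. This gives

$$L=\frac{R}{\sqrt{\eta/2}},\qquad L_1=\frac{R_1}{\sqrt{\eta/2}},$$

$$L_k=\sup_{\Lambda,P}\frac{\sum_xP(x)D(\Lambda(\sigma_x)\|\Lambda(\sigma_0^{\otimes k}))}{\sqrt{\frac k2\,\eta(\rho(P)\|\rho_0^{\otimes k})}}. \tag{5}$$

Here $P$ may be any distribution not concentrated on the all-zero word, because adding mass to that word does not change the ratio.

### A. Strong Eavesdropper

The line through $\sigma_0$ and $\sigma_1$ meets the set of states in a segment. Its endpoints $\varphi_0,\varphi_1$ are singular, so by (1)

$$\sigma_x=W(0|x)\varphi_0+W(1|x)\varphi_1 \tag{6}$$

for a binary channel $W$ with $q\triangleq\min_{x,z}W(z|x)>0$.

**Theorem 1.** *Let $m\ge4/R_1$ be an integer. Suppose some test between $\rho_0$ and $\rho_1$ has both error probabilities at most $q^{2m}/2$. Then, for all $J\ge 1$ and $\delta>0$,*

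$$L^{(J)}\le\frac{R_1+\frac1m\log\left(1+\frac2\delta\log J\right)}{\sqrt{\eta/2}}. \tag{7}$$

*In particular, $L^{(1)}=L_k=L_1$ for every $k$.*

For any receiver satisfying (1), the hypothesis holds when $\rho_x=\sigma_x^{\otimes r}$ and $r$ is large.

**Example.** Let

$$\sigma_0=\begin{pmatrix}1-s&0\\0&s\end{pmatrix},\qquad\sigma_1=\begin{pmatrix}1-s&t\\t&s\end{pmatrix},\qquad 0<s<\tfrac12 .$$

As $t\to0$, [1, Lemma 1] gives $R\sim\frac{t^2}{1-2s}\log\frac{1-s}{s}$. A POVM element $A$ contributes at most

$$\frac{4t^2|A_{01}|^2}{\mathsf{tr}[A\sigma_0]}\le\frac{4t^2A_{11}}{1-s}$$

to the $\chi^2$-divergence between the outcome distributions. Hence $R_1\le4t^2/(1-s)$. Taking $s$ and then $t$ small makes $R/R_1$ arbitrarily large. By Theorem 1, the ratio $L/L^{(1)}$ is therefore unbounded even when the receiver's output is a qubit.

### B. Degraded Receiver

For a strict loss, a very small advantage of the eavesdropper suffices.

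**Theorem 2.** *Suppose that $\sigma_0$ and $\sigma_1$ do not commute, and that*

$$\sigma_x=(1-\theta)\Psi(\rho_x)+\theta\omega,\qquad x=0,1, \tag{8}$$

*for some $\theta\in(0,1)$, quantum channel $\Psi$, and state $\omega$. Then $\sup_{\delta>0}L^{(1)}<L$.*

### C. Finitely Many Measurements

**Theorem 3.** *Let $\ell\ge1$ be an integer and let $\beta\in(0,1)$. If*

$$\log J>\frac{2\delta}{\eta}(1+c_\rho)^\ell+\log\frac1{\beta\delta},$$

*then $L^{(J)}\ge\sqrt{1-\beta}\,R_\ell/\sqrt{\eta/2}$. Consequently $L^{(J)}\to L$ as $J\to\infty$.*

**Corollary 1.** *Fix noncommuting $\sigma_0,\sigma_1$, a number $f\in(R_1/R,1)$, and $\delta>0$. For $\rho_x=\sigma_x^{\otimes r}$, let $J_r$ be the least $J$ with $L^{(J)}\ge fL$. Then $\log J_r=e^{\Theta(r)}$ as $r\to\infty$.*

*Proof.* Measuring the $r$ copies separately gives a test whose errors decay exponentially in $r$. So Theorem 1 applies, for large $r$, with some $m=\Theta(r)$. It gives $\log(1+\frac2\delta\log J_r)\ge m(fR-R_1)$.

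For the upper bound, fix $\ell$ and $\beta$ with $\sqrt{1-\beta}R_\ell\ge fR$. Apply Theorem 3, using $1+c_\rho=(1+c_\sigma)^r$ and $\eta\ge\eta(\sigma_1\|\sigma_0)$. ∎

### D. Fixed Joint-Detection Receivers

If $\sigma_0$ and $\sigma_1$ commute, then $L_1=L$. Otherwise there is a threshold.

**Theorem 4.** *Suppose that $\sigma_0$ and $\sigma_1$ do not commute.*

*(a) If $c_\sigma<c_\rho$, then $\sup_kL_k<L$.*

*(b) If $c_\sigma>c_\rho$, then $\sup_kL_k=L$.*

This is a different comparison from the one between $D(\sigma_1\|\sigma_0)$ and $D(\rho_1\|\rho_0)$, which governs the key length in [4], [5]. For instance, take $\rho_0=\mathrm{diag}(1-s^3,s^3)$ and $\rho_1=\mathrm{diag}(1-s,s)$. As $s\to0$ we have $D(\rho_1\|\rho_0)\to0$ but $c_\rho\to\infty$, so part (a) applies.

## III. Converse Proofs

### A. Three Lemmas

Let $X^n$ be any random input word, and put $\alpha_i=\Pr[X_i=1]$ and $w=\sum_i\alpha_i$. Let $B_i$ and $E_i$ be the output systems of the receiver and the eavesdropper, and let $\rho^n$ be the state of $E^n$. Let $Y$ be the outcome of a fixed POVM on $B^n$. The subscript $-i$ means all positions other than $i$.

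By (6), we may generate $B_i$ by drawing a bit $Z_i$ from $W(\cdot|X_i)$ and preparing $\varphi_{Z_i}$. We repeatedly use the following standard bound: if a system $C$ is in state $\tau_x$ given $X=x$, then for every state $\tau$,

$$I(X;C)\le\sum_x\Pr[X=x]\,D(\tau_x\|\tau). \tag{9}$$

**Lemma 1.** *For every $S\subseteq\{1,\dots,n\}$,*

$$I(X^n;Y)\le\sum_{i\notin S}\alpha_iR+\sum_{i\in S}I(X_i;Y,Z_{S\setminus\{i\}}).$$

*In particular, $I(X^n;Y)\le wR$.*

*Proof.* The pair $(Y,Z_S)$ can be produced from $(Z_S,B_{S^c})$, which is the output of a product channel. Data processing, subadditivity of entropy, and (9) give

$$I(X^n;Y,Z_S)\le\sum_{i\in S}I(X_i;Z_i)+\sum_{i\notin S}\alpha_iR.$$

With $S_i=\{j\in S:j<i\}$, the chain rule gives

$$\begin{aligned}I(X^n;Z_S|Y)&\ge\sum_{i\in S}I(X_i;Z_i|Y,Z_{S_i})\\&\ge\sum_{i\in S}\left[I(X_i;Z_i)-I(X_i;Y,Z_{S\setminus\{i\}})\right].\end{aligned}$$

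Subtract the second inequality from the first. ∎

For $\gamma\in(0,1)$, consider the channel that outputs $Z_i$ in place of $B_i$ with probability $\gamma$, and indicates which it has output:

$$\nu_x=(1-\gamma)\sigma_x\oplus\gamma W(\cdot|x). \tag{10}$$

**Lemma 2.** *Suppose that $\kappa\triangleq(R-R_1)/2>0$. Let $V^n$ be the output of the channel (10) on input $X^n$. Let $\mathcal I_i$ be the supremum, over POVMs on $V_{-i}$, of the mutual information between $X_i$ and the outcome. Then*

$$I(X^n;Y)\le w(R-\gamma\kappa)+C_0\sum_i\mathcal I_i,\qquad C_0=2+\frac{\log^2(1/q)}{2\kappa}.$$

*Proof.* Include each position in $S$ independently with probability $\gamma$, and let $O_i=(S\setminus\{i\},Z_{S\setminus\{i\}},Y)$. Averaging Lemma 1 gives

$$I(X^n;Y)\le(1-\gamma)wR+\gamma\sum_iI(X_i;O_i). \tag{11}$$

The variable $O_i$ can be obtained by a POVM on $(B_i,V_{-i})$: read the indicators and the bits $Z_j$, prepare the states $\varphi_{Z_j}$, and apply the receiver's POVM.

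Fix $i$ with $0<\alpha_i<1$; the other terms in (11) vanish. Given $X_i=x$, the state of $(B_i,V_{-i})$ is a product $\sigma_x\otimes\tau_x$. Let $\bar\tau=(1-\alpha_i)\tau_0+\alpha_i\tau_1$. Let $P_x$ and $P'_x$ be the outcome distributions of this POVM on $\sigma_x\otimes\tau_x$ and $\sigma_x\otimes\bar\tau$, respectively.

Adjoining $\sigma_x$ and then measuring is a POVM on $V_{-i}$. One of the two nonnegative terms of its mutual information is $\Pr[X_i=x]D(P_x\|P_x')$. Hence

$$\Pr[X_i=x]\,D(P_x\|P'_x)\le\mathcal I_i,\qquad x=0,1. \tag{12}$$

Likewise, adjoining $\bar\tau$ and then measuring is a POVM on $B_i$, so $D(P_1'\|P_0')\le R_1$.

By (6) we have $q\sigma_0\le\sigma_1\le\sigma_0/q$, so $|\log(P_1'/P_0')|\le\log(1/q)$. Pinsker's inequality now yields

$$\begin{aligned}D(P_1\|P_0')&=D(P_1\|P_1')+\mathsf E_{P_1}\log(P_1'/P_0')\\&\le D(P_1\|P_1')+R_1+\log(1/q)\sqrt{2D(P_1\|P_1')}\\&\le R_1+\kappa+(C_0-1)D(P_1\|P_1').\end{aligned}$$

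Apply (9) with reference $P_0'$, and use (12) and $R_1+\kappa=R-\kappa$. The result is $I(X_i;O_i)\le\alpha_i(R-\kappa)+C_0\mathcal I_i$. Substituting this in (11) proves the lemma. ∎

The third lemma charges correlations to the covertness budget.

**Lemma 3.** *Let $\Phi$ be a quantum channel, and let $V_j$ be its output on input $E_j$. Then*

$$D(\rho^n\|\rho_0^{\otimes n})\ge\sum_i\left[d(\alpha_i)+I(E_i;V_{-i})-I(V_i;V_{-i})\right].$$

*Proof.* Let $d_V(p)=D(\Phi(\rho_p)\|\Phi(\rho_0))$. Let $h_i$ be the relative entropy between the state of $(V_1,\dots,V_i,E_{i+1},\dots,E_n)$ and its state under the all-zero input. The latter is a product state. Hence $h_n\ge\sum_id_V(\alpha_i)$ and, with $C=(V_1,\dots,V_{i-1},E_{i+1},\dots,E_n)$,

$$h_{i-1}-h_i=d(\alpha_i)-d_V(\alpha_i)+I(E_i;C)-I(V_i;C).$$

Dilate the channel from $C$ to $V_{-i}$ to an isometry with output $(V_{-i},C')$. Data processing for conditional mutual information gives

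$$\begin{aligned}I(E_i;C)-I(E_i;V_{-i})&=I(E_i;C'|V_{-i})\\&\ge I(V_i;C'|V_{-i})=I(V_i;C)-I(V_i;V_{-i}).\end{aligned}$$

The lemma follows from $h_0=h_n+\sum_i(h_{i-1}-h_i)$. ∎

Dropping the nonnegative differences of mutual informations, we recover the bound used in [1]: under (2),

$$n\,d(w/n)\le\delta. \tag{13}$$

Finally, consider a scheme that sends $K$ nats with error probability at most $\epsilon$, and let $T\in\{1,\dots,J\}$ be the index of its POVM. Given $(X^n,T)$, the outcome $Y$ is independent of the message and the key. Fano's inequality therefore gives

$$(1-\epsilon)K\le I(X^n;Y|T)+\log2. \tag{14}$$

### B. Proof of Theorem 1

*Step 1: the eavesdropper can simulate $2m$ outputs of $W$.* Let $e_x$ be the error probability of its test under $\rho_x$, and let $Q_x=W(\cdot|x)^{\otimes2m}$. When the test returns $x$, draw a sample from

$$\frac{(1-e_{1-x})Q_x-e_xQ_{1-x}}{1-e_0-e_1}.$$

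This is a probability distribution because $Q_x\ge q^{2m}$ pointwise and $e_0,e_1\le q^{2m}/2$. Under $\rho_x$, the sample has distribution $Q_x$.

Let $\Phi$ keep the first $m$ bits of the sample, so that $V_i=(Z_i^1,\dots,Z_i^m)$. Define $d_V$ as in Lemma 3, and let $\eta_V=d_V''(0)$, which is the $\chi^2$-divergence between the two distributions of $V_i$. Data processing, applied to all $2m$ bits, gives

$$\eta\ge(1+\eta_V)^2-1\ge2\eta_V. \tag{15}$$

*Step 2: the receiver's information.* We claim that, for any input distribution and any single POVM,

$$I(X^n;Y)\le wR_1+\frac1m\sum_iI(X_i;V_{-i})+D(\rho^n\|\rho_0^{\otimes n}). \tag{16}$$

Fix $j\in\{1,\dots,m\}$. No term in (16) depends on the joint distribution of $Y$ and $V^n$, so we may generate $B^n$ from the layer $Z^j=(Z_1^j,\dots,Z_n^j)$. Let $U=(Z^1,\dots,Z^{j-1})$. Then

$$I(X^n;Y)\le I(U;Y)+I(X^n;Y|U).$$

The layers are independent under the all-zero input, so

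$$I(U;Y)\le I(U;Z^j)\le D(\rho^n\|\rho_0^{\otimes n}).$$

Conditioning on $U$ changes only the distribution of $X^n$, and not the channel from $X^n$ to $Z^j$. Lemma 1 with $S=\{1,\dots,n\}$ thus gives

$$I(X^n;Y|U)\le\sum_i\left[I(X_i;Y|Z^j_{-i},U)+I(X_i;Z^j_{-i}|U)\right].$$

Given $(Z^j_{-i},U)$, the systems $B_{-i}$ are in a fixed state, and $Y$ is the outcome of a POVM on $B_i$. By (9), the first term in the bracket is at most $\alpha_iR_1$. Since $U_i$ is independent of the other variables given $X_i$, the second term is at most

$$I(X_i,U_i;Z^j_{-i}|U_{-i})=I(X_i;Z^j_{-i}|Z^1_{-i},\dots,Z^{j-1}_{-i}).$$

Averaging over $j$ and using the chain rule proves (16).

*Step 3: the covertness budget.* Consider now a scheme with $J$ POVMs, and put $\Gamma=1+(\log J)/\delta$. Let $\rho^n_T$ be the eavesdropper's state given $T$. Then

$$\mathsf E\,D(\rho_T^n\|\rho_0^{\otimes n})=D(\rho^n\|\rho_0^{\otimes n})+I(T;E^n)\le\delta\Gamma. \tag{17}$$

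Let $\pi$ be the random variable $\Pr[X_i=1|V_{-i},T]$, with $i$ chosen uniformly. Its mean is $\alpha\triangleq w/n$, which we may assume is positive. By (13), $\alpha=O(n^{-1/2})$.

Let $F=d-d_V$. For any random $p\in[0,1]$, the quantities $\mathsf Ed(p)-d(\mathsf Ep)$ and $\mathsf Ed_V(p)-d_V(\mathsf Ep)$ are the Holevo informations of the ensemble $\{\rho_p\}$ before and after $\Phi$. This shows that $F$ is convex. It also evaluates the mutual informations in Lemma 3, because $V_{-i}$ is classical. Applying that lemma conditionally on $T$, and using (17) and the convexity of $d_V$, we obtain

$$d_V(\alpha)+\mathsf EF(\pi)\le\delta\Gamma/n. \tag{18}$$

Fix $\beta\in(0,1)$, and choose $t\in(0,1)$ such that $F(p)\ge\frac{1-\beta}2(\eta-\eta_V)p^2$ on $[0,t]$. Since $F$ is convex and $F(0)=0$,

$$F(p)\ge\tfrac{1-\beta}2(\eta-\eta_V)\,p\min\{p,t\},\qquad 0\le p\le1.$$

Define

$$s=\mathsf E[\pi\min\{\pi,t\}],\qquad a=\sqrt{\frac{2\delta}{(1-\beta)\eta n}},\qquad u=\frac\alpha a.$$

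For large $n$, (13) gives $u\le1$, and (18) gives $\eta_V\alpha^2+(\eta-\eta_V)s\le\eta\Gamma a^2$. Thus $s=O(1/n)$ and, by (15),

$$\frac s{\alpha^2}\le1+\frac{\eta}{\eta-\eta_V}\left(\frac\Gamma{u^2}-1\right)\le\frac{2\Gamma}{u^2}-1. \tag{19}$$

*Step 4: combining the bounds.* We have

$$\frac1n\sum_iI(X_i;V_{-i}|T)\le\mathsf E\left[\pi\log\frac\pi\alpha\right]+\mathsf E\left[(1-\pi)\log\frac{1-\pi}{1-\alpha}\right].$$

The second expectation is at most $\mathsf{Var}(\pi)/(1-\alpha)$, which is $O(1/n)$ because $\mathsf E\pi^2\le s/t$. In the first, replacing $\pi$ inside the logarithm by $\min\{\pi,t\}$ costs at most $(s/t)\log(1/t)=O(1/n)$. Jensen's inequality with weights $\pi/\alpha$ then bounds the right-hand side by $\alpha\log(s/\alpha^2)+O(1/n)$.

Apply (16) conditionally on $T$, and use (17) and (19):

$$I(X^n;Y|T)\le na\cdot u\left[R_1+\frac1m\log\left(\frac{2\Gamma}{u^2}-1\right)\right]+O(1).$$

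The factor multiplying $na$ is nondecreasing in $u\in(0,1]$, since its derivative is

$$R_1+\frac1m\log\left(\frac{2\Gamma}{u^2}-1\right)-\frac{4\Gamma}{m(2\Gamma-u^2)}\ge R_1-\frac4m\ge0.$$

It is therefore at most $R_1+\frac1m\log(2\Gamma-1)$. Using (14) and letting $n\to\infty$, $\epsilon\downarrow0$, and $\beta\downarrow0$ proves (7). ∎

### C. Proof of Theorem 2

We first show that the eavesdropper can simulate (10) for small $\gamma$. For $z=0,1$, choose a unit vector $v_z\in\ker\varphi_{1-z}$. Since $\sigma_0>0$, we have $\langle v_z|\varphi_z|v_z\rangle>0$. For small $\lambda\in(0,1)$, the two operators

$$\frac{\lambda\,|v_z\rangle\langle v_z|}{\langle v_z|\varphi_z|v_z\rangle},\qquad z=0,1,$$

can be completed to a POVM by a failure outcome. On $\sigma_x$ it returns $z$ with probability $\lambda W(z|x)$. Preparing $\omega$ upon failure and using (8), we obtain a channel $\Theta$ with

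$$\Theta(\rho_x)=(1-\lambda)\omega\oplus\lambda W(\cdot|x).$$

Fix $\gamma>0$ so small that $\theta'\triangleq1-\gamma/\lambda-(1-\gamma)(1-\theta)>0$. Let

$$\Phi=\frac\gamma\lambda\Theta+(1-\gamma)(1-\theta)\Psi+\theta'\,\omega\,\mathsf{tr}[\,\cdot\,],$$

where the last two terms map into the first summand. Then $\Phi(\rho_x)=\nu_x$. Moreover, $\Phi$ ignores its input with probability $\theta'$, so convexity and data processing give $I(V_i;V_{-i})\le(1-\theta')I(E_i;V_{-i})$.

For each $i$ choose any POVM on $V_{-i}$, and let $\pi_i$ be the conditional probability of $X_i=1$ given its outcome. Then $I(E_i;V_{-i})\ge\mathsf Ed(\pi_i)-d(\alpha_i)$, and Lemma 3 gives

$$\delta\ge\sum_i\left[(1-\theta')d(\alpha_i)+\theta'\,\mathsf Ed(\pi_i)\right]. \tag{20}$$

For large $n$, let $a$ solve $nd(a)=\delta$, so that $na\sim\sqrt{2n\delta/\eta}$. By (13), $u\triangleq w/(na)\le1$. By Pinsker's inequality,

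$$d(p)-d(a)-d'(a)(p-a)=D(\rho_p\|\rho_a)\ge\tfrac12\|\rho_1-\rho_0\|_1^2(p-a)^2.$$

Substituting this in (20) yields

$$\tfrac{\theta'}2\|\rho_1-\rho_0\|_1^2\sum_i\mathsf E(\pi_i-a)^2\le d'(a)\,na\,(1-u).$$

The mutual information between $X_i$ and the $i$th outcome is at most the expected relative entropy between Bernoulli distributions with parameters $\pi_i$ and $a$. This is at most $\mathsf E(\pi_i-a)^2/(a(1-a))$. Since $d'(a)/a\to\eta$ and the POVMs were arbitrary,

$$\sum_i\mathcal I_i\le C_1\,na\,(1-u)$$

for large $n$, where $C_1$ does not depend on $\delta$ or on the code. Lemmas 1 and 2 now give

$$\frac{I(X^n;Y)}{na}\le\max_{0\le u\le1}\min\{uR,\ R-\gamma\kappa+C_0C_1(1-u)\}.$$

The function being maximized is continuous and is below $R$ at every $u$. Its maximum is thus below $R$, and (14) completes the proof. ∎

### D. Proof of Theorem 4(a)

The channel (10) has

$$c_\nu\triangleq c(\nu_1\|\nu_0)=(1-\gamma)c_\sigma+\gamma\,\chi^2(W(\cdot|1)\|W(\cdot|0)).$$

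Fix $\gamma>0$ with $c_\nu<c_\rho$. By Lemma 4 in the Appendix, the numbers $g_s$ defined there satisfy $s\,c_\nu^{s-1}\le C_2g_s$ for all $s\ge2$ and some constant $C_2$.

Fix $k$, $\Lambda$, and $P$ in (5), and denote the numerator by $G$. Let $\mu_S$ be the probability under $P$ that all positions in $S$ carry a $1$. Write $\mu_i=\mu_{\{i\}}$ and $w=\sum_i\mu_i$. Data processing gives $G\le wR$.

Apply Lemma 2 to an input of length $k$ that is drawn from $P$ with probability $t$, and is all zero otherwise. As $t\downarrow0$, we have $I(X^k;Y)=tG-O(t^2)$. For $\mu_i>0$, the state of $V_{-i}$ given $X_i=1$ is a state $\tau^{(i)}$ that does not depend on $t$. Its state given $X_i=0$ is $\nu_0^{\otimes(k-1)}+O(t)$. By (9),

$$\mathcal I_i\le t\mu_iD(\tau^{(i)}\|\nu_0^{\otimes(k-1)})+O(t^2).$$

Positions with $\mu_i=0$ contribute nothing. Divide by $t$, let $t\downarrow0$, and use (4) together with $\log(1+y)\le\sqrt y$:

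$$G\le w(R-\gamma\kappa)+C_0\sum_i\mu_i\sqrt{c(\tau^{(i)}\|\nu_0^{\otimes(k-1)})}. \tag{21}$$

Define $w_*>0$ by $\eta w_*^2=k\,\eta(\rho(P)\|\rho_0^{\otimes k})$. Lemma 4 and $\sum_i\mu_i^2\ge w^2/k$ give

$$\begin{aligned}\sum_i\mu_i^2\,c(\tau^{(i)}\|\nu_0^{\otimes(k-1)})&=\sum_{|S|\ge2}|S|\,\mu_S^2\,c_\nu^{|S|-1}\\&\le C_2\sum_{|S|\ge2}\mu_S^2\,g_{|S|}\le\frac{C_2\eta}k(w_*^2-w^2).\end{aligned}$$

In particular $u\triangleq w/w_*\le1$. Applying the Cauchy–Schwarz inequality in (21), we find

$$\frac G{w_*}\le\max_{0\le u\le1}\min\left\{uR,\ R-\gamma\kappa+C_0\sqrt{C_2\eta(1-u^2)}\right\}<R.$$

This maximum does not depend on $k$, $\Lambda$, or $P$. Since the ratio in (5) equals $(G/w_*)/\sqrt{\eta/2}$, part (a) follows. ∎

## IV. Achievability Proofs

Both schemes repeat each symbol $\ell$ times, so that the receiver can measure the copies jointly. They hide the repetitions by choosing among $J$ ways of grouping the positions.

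Let $n$ be a multiple of $\ell^J$, and arrange the positions in $n/\ell^J$ copies of the grid $\{1,\dots,\ell\}^J$. For each direction $j$, the lines parallel to the $j$th axis partition the positions into groups of size $\ell$. Fix $\zeta>0$ and put $p=\zeta/\sqrt n$. Under the distribution $P_j$, these lines are independently all one with probability $p$, and all zero otherwise. Define

$$\bar\rho=\frac1J\sum_j\rho(P_j),\qquad M=\exp\left(\zeta^2(1+c_\rho)^\ell\right).$$

Let $\Lambda_j$ apply a measurement attaining $R_\ell$ to each line in direction $j$.

### A. Proof of Theorem 3

Leaving a bounded number of positions unused, we may assume that $\ell^J$ divides $n$. Take $\zeta^2=2(1-\beta)\delta/\eta$. The key selects a uniform direction $j$ and a codebook with independent codewords drawn from $P_j$. The receiver applies $\Lambda_j$.

The eavesdropper's state is $\bar\rho$, and each of its single-position marginals is $\rho_p$. Hence

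$$D(\bar\rho\|\rho_0^{\otimes n})=nd(p)+D(\bar\rho\|\rho_p^{\otimes n}).$$

The first term tends to $(1-\beta)\delta$. By (4) and Lemma 5 in the Appendix, the second has limit superior at most $M/J$, which is less than $\beta\delta$ by hypothesis. So (2) holds for large $n$.

Given $j$, the receiver sees $n/\ell$ uses of a binary-input classical channel whose two output distributions have the same support and relative entropy $\ell R_\ell$. With independent Bernoulli($p$) inputs, the information density has mean $np(R_\ell+o(1))$ and variance $O(\sqrt n)$. By Shannon's random-coding bound and Chebyshev's inequality, any fixed fraction below one of $npR_\ell$ nats can be sent with vanishing error probability. Since $np=\sqrt{2(1-\beta)n\delta/\eta}$, the bound on $L^{(J)}$ follows.

The last claim follows from $R_\ell\to R$. ∎

### B. Proof of Theorem 4(b)

The measurement must now learn the direction from the channel output. We use a header that the receiver can detect, but that costs almost nothing at the eavesdropper.

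*The header.* We claim that, for each $\beta\in(0,1)$, there are a length $k_0$ and a distribution $H$ on $\{0,1\}^{k_0}$ with two properties:

1. $c(\rho(H)\|\rho_0^{\otimes k_0})\le\beta$;
2. some test between $\sigma(H)$ and $\sigma_0^{\otimes k_0}$ has both error probabilities at most $\beta$.

Let $H$ consist of $N$ independent groups of $s$ positions. Each group is all one with probability $y/\sqrt N$ and all zero otherwise, where $y^2=(1+c_\rho)^{-s}\log(1+\beta)$. The first property holds because

$$1+c(\rho(H)\|\rho_0^{\otimes Ns})=\left(1+\frac{y^2}N\left((1+c_\rho)^s-1\right)\right)^N\le1+\beta.$$

The sandwiched Rényi divergence of order two is asymptotically attained by measurements [15]. That is, there are POVMs whose outcome distributions $Q_1,Q_0$ on $\sigma_1^{\otimes s},\sigma_0^{\otimes s}$ have $\chi^2$-divergence $\chi_s$ with $(1+\chi_s)^{1/s}\to1+c_\sigma$. Since $c_\sigma>c_\rho$, we can fix $s$ with $y^2\chi_s>4/\beta$.

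Measure each group, add the values of $Q_1/Q_0-1$ at the outcomes, and divide by $\sqrt N$. This statistic has mean $0$ under the all-zero input and mean $y\chi_s$ under $H$. In both cases its variance tends to $\chi_s$ as $N\to\infty$. With threshold $y\chi_s/2$, Chebyshev's inequality gives the second property for large $N$.

*The block.* A block consists of $J$ header regions of length $k_0$ and a payload of length $n$, so $k=Jk_0+n$. To sample from $P$, choose $j$ uniformly. Draw region $j$ from $H$, set the other regions to zero, and independently draw the payload from $P_j$.

The POVM $\Lambda$ tests every header region. It lets $\hat\jmath$ be the first region in which a header is detected, with $\hat\jmath=1$ if there is none. It then applies $\Lambda_{\hat\jmath}$ to the payload, and reports $\hat\jmath$ and the outcome. We have $\Pr[\hat\jmath=j]\ge1-J\beta$.

Consider a word $x$ whose payload consists of lines in direction $j$ and contains $v$ ones. The chain rule for relative entropy gives

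$$D(\Lambda(\sigma_x)\|\Lambda(\sigma_0^{\otimes k}))\ge\Pr[\hat\jmath=j\,|\,x]\;vR_\ell.$$

The header and the payload are independent given $j$. The numerator in (5) is therefore at least $(1-J\beta)\zeta\sqrt n\,R_\ell$.

For the denominator, let $A_j$ be the eavesdropper's state on all header regions given $j$, minus $\rho_0^{\otimes Jk_0}$. Then

$$\rho(P)-\rho_0^{\otimes k}=\rho_0^{\otimes Jk_0}\otimes(\bar\rho-\rho_0^{\otimes n})+\frac1J\sum_jA_j\otimes\rho(P_j).$$

These $J+1$ terms are orthogonal for $\langle\cdot,\cdot\rangle_{\rho_0^{\otimes k}}$, since $A_j$ has a traceless factor in region $j$. By Lemma 5 and the first property of $H$,

$$\limsup_{n\to\infty}c(\rho(P)\|\rho_0^{\otimes k})\le e^{\zeta^2c_\rho}-1+2M/J.$$

Now compare the two expansions in Lemma 4. No term of the expansion of $\eta(\cdot\|\cdot)$ exceeds the corresponding term for $c(\cdot\|\cdot)$. The single payload positions contribute $\zeta^2\eta$ to the former and $\zeta^2c_\rho$ to the latter. Letting $n\to\infty$ in (5), so that $n/k\to1$, we conclude that for $\beta<1/J$,

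$$\sup_kL_k\ge\frac{(1-J\beta)\,\zeta R_\ell}{\sqrt{\frac12\left(\zeta^2\eta+e^{\zeta^2c_\rho}-1-\zeta^2c_\rho+2M/J\right)}}.$$

Let $\beta\downarrow0$, $J\to\infty$, $\zeta\downarrow0$, and $\ell\to\infty$, in this order. The right-hand side tends to $L$. ∎

## V. Concluding Remarks

Over a classical channel, the receiver can record its output and apply the key afterwards at no cost. Over a classical-quantum channel, this can forfeit the whole advantage of joint detection. The key has a second role there: it hides the correlations between inputs on which a joint measurement relies.

Theorem 4 leaves open the case $c_\sigma=c_\rho$, which includes identical channels to the receiver and the eavesdropper. Under the hypothesis of Theorem 2 alone, we prove that $L^{(1)}<L$ but do not find its value. Larger input alphabets and singular states at the receiver are not treated.

## Appendix

**Lemma 4.** *Let $P$ be a distribution on $\{0,1\}^k$, and let $\mu_S$ be the probability that all positions in $S$ carry a $1$. For any binary-input channel with output states $\omega_0>0$ and $\omega_1$,*

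$$c(\omega(P)\|\omega_0^{\otimes k})=\sum_{S\ne\emptyset}\mu_S^2\,c(\omega_1\|\omega_0)^{|S|}.$$

*Moreover,*

$$\eta(\rho(P)\|\rho_0^{\otimes k})=\sum_{S\ne\emptyset}\mu_S^2\,g_{|S|},$$

*where the numbers $g_s$ do not depend on $k$ or $P$, and satisfy $g_1=\eta$, $0<g_s\le c_\rho^s$, and $g_s^{1/s}\to c_\rho$.*

*Proof.* Put $\Delta=\omega_1-\omega_0$. Let $\Delta_S$ be the tensor product with factor $\Delta$ at the positions in $S$ and $\omega_0$ elsewhere. Then

$$\omega(P)-\omega_0^{\otimes k}=\sum_{S\neq\emptyset}\mu_S\Delta_S.$$

The inner product $\langle\cdot,\cdot\rangle_{\omega_0^{\otimes k}}$ factorizes over positions, and $\langle\Delta,\omega_0\rangle_{\omega_0}=\mathsf{tr}\,\Delta=0$. This proves the first formula.

Let $\omega>0$ have eigenvalues $\lambda_a$. Evaluating the integral in an eigenbasis shows that $\eta(A\|\omega)$ is the squared norm of $A-\omega$ for the inner product

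$$(A,A')\mapsto\sum_{a,b}\frac{\overline{A_{ab}}\,A'_{ab}}{\sqrt{\lambda_a\lambda_b}}\;h\!\left(\log\frac{\lambda_a}{\lambda_b}\right),\qquad h(y)=\frac{y/2}{\sinh(y/2)}\in(0,1],$$

where $h(0)=1$. Take $\omega_x=\rho_x$ and $\omega=\rho_0^{\otimes k}$, with a product eigenbasis. From now on $\lambda_a$ denotes an eigenvalue of $\rho_0$.

If $i\in S\setminus S'$, only entries that are diagonal at position $i$ contribute to the inner product of $\Delta_S$ and $\Delta_{S'}$. That position does not affect the argument of $h$, and it contributes the factor $\mathsf{tr}\,\Delta=0$. So the operators $\Delta_S$ are again orthogonal. For $|S|=s$, the squared norm of $\Delta_S$ is

$$g_s=c_\rho^s\;\mathsf E\,h(\xi_1+\dots+\xi_s).$$

Here the $\xi_i$ are independent copies of $\log(\lambda_a/\lambda_b)$, where the pair $(a,b)$ has probability $|\Delta_{ab}|^2/(c_\rho\sqrt{\lambda_a\lambda_b})$. This gives $g_1=\eta$ and $0<g_s\le c_\rho^s$.

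The distribution of $\xi_1$ is symmetric and has a finite number $N$ of values. A sum of $r=\lfloor s/2\rfloor$ copies therefore takes at most $(r+1)^N$ values. By symmetry and the Cauchy–Schwarz inequality,

$$\Pr[\xi_1+\dots+\xi_{2r}=0]=\sum_y\Pr[\xi_1+\dots+\xi_r=y]^2\ge(r+1)^{-N}.$$

At most one summand remains, and $h$ has a positive minimum on its possible values. Thus $g_s/c_\rho^s$ is at least a constant times $(s+1)^{-N}$, which proves the limit. ∎

**Lemma 5.** *In the notation of Section IV, fix $\ell$, $J$, and $\zeta$, and let $n\to\infty$. Then*

$$\limsup\|\rho(P_j)\|^2_{\rho_0^{\otimes n}}\le M,$$

$$\limsup c(\bar\rho\|\rho_0^{\otimes n})\le e^{\zeta^2c_\rho}-1+\frac MJ,\qquad\limsup c(\bar\rho\|\rho_p^{\otimes n})\le\frac MJ.$$

*Proof.* Let $u$ be either $0$ or $p$, and take inner products with respect to tensor powers of $\rho_u$. Put $c_u=\|\rho_1-\rho_0\|_{\rho_u}^2$, which tends to $c_\rho$. For single symbols,

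$$\langle\rho_x,\rho_{x'}\rangle=1+c_u(x-u)(x'-u).$$

For a Bernoulli($p$) variable $X$, let $m_s=\mathsf E(X-u)^s$. Then $m_0=1$ and $|m_s|\le p$ for $s\ge1$. If $u=0$, then $m_s=p$ for all $s\ge 1$. If $u=p$, then $m_1=0$.

The state $\rho(P_j)$ is a product over $n/\ell$ lines. Each factor has squared norm

$$\sum_{s=0}^\ell\binom\ell sc_u^s\,m_s^2\le1+p^2(1+c_u)^\ell.$$

Hence $\limsup\|\rho(P_j)\|^2\le M$ for both choices of $u$.

For $j\ne j'$, the states $\rho(P_j)$ and $\rho(P_{j'})$ are both products over the $n/\ell^2$ planes spanned by these two directions. Each plane contributes to their inner product the factor

$$\sum_{S\subseteq\{1,\dots,\ell\}^2}c_u^{|S|}\prod_{\text{rows }r}m_{|S\cap r|}\prod_{\text{columns }r'}m_{|S\cap r'|}.$$

For $u=0$ this is $1+\ell^2c_\rho p^2+O(p^3)$, so the inner product tends to $e^{\zeta^2c_\rho}$.

For $u=p$, a nonempty $S$ contributes only if every row and column that it meets contains at least two of its points. Such a set meets at least two rows and two columns. The factor is then $1+O(p^4)$, and the inner product tends to $1$.

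The last two claims follow by substituting these limits in

$$c(\bar\rho\|\rho_u^{\otimes n})=\frac1{J^2}\sum_{j,j'}\langle\rho(P_j),\rho(P_{j'})\rangle-1.\qquad∎$$
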